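\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{Choosing Aggregation Weights in FL:\\
Instance Optimality and the Value of Loss Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Federated Learning (FL), loss-aware aggregation favours the clients on which
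the global model performs worst. Its analysis has rested on comparisons between
upper bounds, which tell neither whether this choice is the right one nor how
much it can gain. We answer both questions for smooth convex clients, federation
by federation. Suppose that some schedule of weights, designed with full
knowledge of the losses and of the starting point, halves the distance to the
optimum in $R$ rounds from every start. We prove that the greedy rule
\textsc{FedMax} then needs only $O(R)$ rounds when local training is short. For
long and unequal local training, ranking clients by their accumulated training
loss achieves the same up to a squared logarithm. We also prove that, with $N$
clients and a unique optimum, suitable constant weights need only
$O(R^2\log(1+N/R))$ rounds, and that this is tight for all $R$ and $N$. Loss
feedback can thus give a quadratic speed-up, and essentially no more. With
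heterogeneous optima and gradient noise, both results hold down to an explicit
error level. No deterministic server can remove this level from the first one.
\end{abstract}

\section{Introduction}

Federated Learning trains a shared model on data that stay with their owners
\cite{mcmahan}. In each round a server broadcasts a model, the clients improve it
locally, and the server forms a weighted mean of the results.
Algorithm~\ref{alg:fl} gives the protocol and Table~\ref{tab:notation} the
notation. Once the clients are fixed, the weights are the only design choice
left. Client selection is the special case in which some weights vanish.

\begin{algorithm}[h]
\caption{Federated learning with weighted aggregation}\label{alg:fl}
\begin{algorithmic}[1]
\FOR{each round $t=0,1,2,\dots$}
\STATE The server chooses a probability vector $\alpha_t\in\A$.
\FOR{each client $i$ \textbf{in parallel}}
\STATE $x^i_0\leftarrow w_t$, and $x^i_{k+1}\leftarrow x^i_k-\eta_i g_i(x^i_k)$
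for $0\le k<E_i$
\STATE $\U_i(w_t)\leftarrow x^i_{E_i}$
\ENDFOR
\STATE $w_{t+1}\leftarrow\sum_i\alpha_t^i\,\U_i(w_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{table}[t]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{ll}
\hline
\textbf{Notation}&\textbf{Meaning}\\
\hline
$N$, $d$& number of clients, dimension of the model\\
$F_i$, $F_i^\star$& loss of client $i$ and its infimum\\
$F=\sum_ip_iF_i$& global loss, where $p_i>0$ and $\sum_ip_i=1$\\
$W^\star$, $D(w)$& set of minimizers of $F$, distance from $w$ to $W^\star$\\
$\Gamma$& heterogeneity, $\min F-\sum_ip_iF_i^\star$\\
$\eta_i$, $E_i$, $h_i=\eta_iE_i$& learning rate, number of local steps, their product\\
$\A$& admissible weights, a compact convex subset of the simplex\\
$C$, $c$& positive absolute constants\\
\hline
\end{tabular}
\end{table}

\textsc{FedAvg} uses $\alpha_t=p$ \cite{mcmahan}. Goetz et al.\ \cite{goetz}
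proposed favouring clients with a high loss. Cho, Wang and Joshi \cite{cho} gave
the first convergence analysis of this idea, with a speed term that improves as
the selection becomes more skewed and a bias term that may grow. Ben Mansour,
Carenini and Duplessis \cite{source}, continuing \cite{source0}, carried the
analysis over to aggregation weights. They derived \textsc{FedMax}, which puts
all the weight on the client with the largest $F_i(w_t)-F_i^\star$, and its
softer variants \textsc{FedMax}$(k)$ and \textsc{FedSoftMax}. They also pointed
out that no criterion for choosing among aggregation strategies had been
established. This is the question that we take up.

\subsection{The Challenge of Comparing Aggregation Rules}

In \cite{source}, \textsc{FedMax} is called optimal for $\Gamma=0$ because it
optimizes an upper bound. This leaves room for a rule that plans several rounds
ahead and is much faster. It also leaves the size of the gain unknown. Minimax
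bounds over a function class, such as the recent ones under interpolation
\cite{novoselov}, cannot settle either point: the class contains federations of
identical clients, on which, with exact gradients, all weights give the same
iterates. The comparison has to be made on each federation separately. Recent
work optimizes weights for other purposes, such as cancelling bias
\cite{kuruzov} or optimizing a one-round bound with unequal local horizons
\cite{hew}.

The closest results concern the Kaczmarz method, in which each client holds one
linear equation. Greedy selection has a better guarantee than sampling from a
fixed distribution \cite{nutini,gower,haddock}, and Strohmer and Vershynin
\cite{sv} show that the guarantee of their sampling distribution is tight on
every system. Gower et al.\ \cite{gower} leave optimal adaptive selection aside,
noting that it must account for the effect of each choice on later iterates.

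We obtain three results. To state them informally, let $\Gamma=0$ and let $R$ be
the number of rounds in which the best schedule, chosen with full knowledge of
the federation and of the start, halves $D$ from the worst start.
\begin{enumerate}
\item \emph{Greedy weights are optimal on every federation}
(Theorem~\ref{thm:greedy}). If $h_iL\le1/4$ for all $i$, \textsc{FedMax} halves
$D$ within $96R$ rounds. With longer local training it can lose a factor
proportional to $h_iL$. Ranking clients by their accumulated training loss
reduces this factor to a squared logarithm.
\item \emph{The value of loss feedback follows a sharp law}
(Theorems~\ref{thm:fixed} and~\ref{thm:tight}). Constant weights need
$O(R^2\log(1+N/R))$ rounds. On some federations, every schedule that does not
observe the training needs that many.
\item \emph{Optimal speed comes with an error} (Theorem~\ref{thm:floor}). For
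$\Gamma>0$ the first result holds down to an explicit error, and no deterministic
server can give the same guarantee below that error.
\end{enumerate}
To our knowledge, these are the first bounds on each federation that apply to all
adaptive aggregation rules.

Several ideas come from elsewhere. Linear convergence is known to force an error
bound for fixed iterations \cite{bgm,luke}; we need this for arbitrary schedules.
For orthogonal projections, our displacement estimate \eqref{eq:move} is a form
of Sen's union bound \cite{sen}. Comparing SGD with one of its own iterates is a
device of \cite{sz}. Lemma~\ref{lem:sample} combines Maurey's empirical method
\cite{maurey} with column selection by factorization \cite{bt,tropp}. The
quadratic case of Theorem~\ref{thm:fixed} uses the randomization of \cite{nrt},
and Theorem~\ref{thm:floor} uses the classical resisting oracle
\cite{ny,nesterov}.

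\section{Optimal Aggregation in FL: The Guarantees}

\subsection{Framework of Analysis \& Preliminaries}

A \emph{federation} consists of the losses, the stochastic gradients, and the
numbers $p_i,\eta_i,E_i$. We assume that $W^\star\ne\emptyset$, and make three
further assumptions.

\medskip
\noindent\textbf{Assumption 1} Each $F_i:\mathbb R^d\to\mathbb R$ is convex,
$L$-smooth and bounded below.

\smallskip
\noindent\textbf{Assumption 2} Each stochastic gradient is drawn afresh and
satisfies
\[
\E g_i(w)=\nabla F_i(w),\qquad
\E\nm{g_i(w)}^2\le 2L\,(F_i(w)-F_i^\star)+\sigma^2 .
\]

\noindent\textbf{Assumption 3} The learning rates are constant in time and
satisfy $0<\eta_i\le1/(2L)$.

\medskip
Assumption 2 follows from a bound $\sigma^2$ on the variance. Unlike
\cite{cho,source}, we need neither strong convexity nor bounded gradients, and
the $E_i$ may differ arbitrarily. Put
\[
f_i=F_i-F_i^\star+\eta_i\sigma^2,\qquad
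\Delta=\sup_{z\in W^\star}\max_ih_if_i(z),\qquad
H=\max\{1,\,4L\max_ih_i\},\qquad K=1+\log_2H .
\]
We have $\Delta\le\max_ih_i(\Gamma/p_i+\eta_i\sigma^2)$, and $\Delta=0$ exactly
when $\Gamma=\sigma=0$. The number $H$ measures the length of local training, and
$H=K=1$ when all $h_iL\le1/4$.

A \emph{rule} chooses $\alpha_t\in\A$ before the stochastic gradients of round
$t$ are drawn. The choice may be random, and may depend on the whole federation,
on $w_0$ and on the past. With exact gradients, every sequence of weights is
therefore allowed. A rule is \emph{blind} if the sequence $(\alpha_t)$ does not
depend on $w_0$ or on anything observed during training. It may still be designed
for the federation and for a known bound on $D(w_0)$.

\begin{definition}
Let $R\ge1$ be an integer and $\varepsilon\ge0$. The set $\A$ is
\emph{$(R,\varepsilon)$-fast} on a federation if, for every start $w_0$, some
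rule achieves
\[
\big(\E D(w_R)^2\big)^{1/2}\le\tfrac12D(w_0)+\varepsilon .
\]
\end{definition}

Two functions describe what client $i$ can do from a point $w$. They are the
\emph{accumulated training loss} of the local run started at $x_0^i=w$, and the
Moreau envelope:
\[
S_i(w)=\eta_i\sum_{k<E_i}\E f_i(x_k^i),\qquad
\phi_i(w)=\min_y\Big\{h_if_i(y)+\tfrac12\nm{y-w}^2\Big\}.
\]
The envelope is convex and $1$-smooth, and $0\le\phi_i\le h_if_i$. We use three
lemmas. All proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lem:step}
For all $i$, $w$ and $z$,
$\;\E\nm{\U_i(w)-z}^2\le\nm{w-z}^2-S_i(w)+2h_if_i(z)$.
\end{lemma}

\begin{lemma}\label{lem:run}
For all $i$, $w$ and $z$, we have $h_if_i(w)\le4H\,S_i(w)$,
$\;\phi_i(w)\le9K\,S_i(w)$, and
\[
\E\nm{\U_i(w)-z}^2\le\nm{w-z}^2+32K\,\phi_i(z).
\]
\end{lemma}

Call $(s_i)$ a \emph{score with constant $Q\ge1$} if, for all $i$, $w$ and $z$,
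\begin{equation}\label{eq:score}
0\le s_i(w)\le S_i(w),\qquad
\E\nm{\U_i(w)-z}^2\le\nm{w-z}^2+Q\,s_i(z).
\end{equation}
Thus a high score guarantees progress, and a client with a low score at $z$
cannot push any model far from $z$. Lemmas~\ref{lem:step} and~\ref{lem:run} give
three scores:
\begin{equation}\label{eq:three}
s_i=\frac{h_if_i}{4H}\quad(Q=8H),\qquad
s_i=S_i\quad(Q=288K^2),\qquad
s_i=\frac{\phi_i}{9K}\quad(Q=288K^2).
\end{equation}

The last lemma is the main technical step. It turns a random point that is good
for each client on average into one point that is good for all clients at once.
The price is a shorter vector.

\begin{lemma}\label{lem:sample}
Let $\psi_1,\dots,\psi_N:\mathbb R^d\to[0,\infty)$ be convex and $1$-smooth, let
$v$ be a random unit vector, and put $\lambda_i=\psi_i(0)+\E\psi_i(v)$. Let $q$
be a positive probability vector and $n\ge1$ an integer. There is
$u\in\mathbb R^d$ with $\nm u^2\ge1/(8n)$ such that every probability vector
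$\alpha$ satisfies
\[
\sum_i\alpha^i\psi_i(u)\le8\sum_i\alpha^i\lambda_i
+\frac{10^4}{n^2}\min\Big\{\log\Big(e+\frac Nn\Big),\;1+\KL(\alpha\|q)\Big\}.
\]
\end{lemma}

\subsection{Main Theorems and Consequences}

For a score $(s_i)$, write $\Phi(w)=\max_{\alpha\in\A}\sum_i\alpha^is_i(w)$. A
rule is \emph{$\delta$-greedy} if $\sum_i\alpha_t^is_i(w_t)\ge\Phi(w_t)-\delta$
in every round, and \emph{greedy} if this holds with $\delta=0$.

\begin{theorem}[Greedy weights compete with every rule]\label{thm:greedy}
Let $(s_i)$ be a score with constant $Q$, and suppose that $\A$ is
$(R,\varepsilon)$-fast. Then every $\delta$-greedy rule satisfies, for all $w_0$
and $t$,
\[
\E D(w_t)^2\le\Big(1-\frac1{8QR}\Big)^tD(w_0)^2
+8\varepsilon^2+8QR\,(2\Delta+\delta).
\]
\end{theorem}

The greedy rule does not need to know $R$ or $\varepsilon$, so the bound holds
for all valid pairs at once. The reason for it is simple. If all scores are small
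at a point, no schedule can leave that point quickly. Hence, wherever some
schedule is fast, the greedy choice has a large score.

\begin{theorem}[Constant weights lose at most a square]\label{thm:fixed}
Suppose that $W^\star=\{w^\star\}$ and that $\A$ is $(R,\varepsilon)$-fast. Let
$q$ be any positive probability vector, and put
\[
\tau=\max_{\alpha\in\A}\KL(\alpha\|q),\qquad
\Lambda=\min\{\log(1+N/R),\,1+\tau\},\qquad M=K^3R^2\Lambda .
\]
For every $r>0$ with $r^2\ge CM(\Delta+\varepsilon^2/R)$, there is $\alpha\in\A$
with the following property. From every start with $D(w_0)\le r$, the constant
weights $\alpha_t=\alpha$ reach $D(w_t)\le r/2$ after at most $CM$ rounds in
expectation.

If all $F_i$ are quadratic and $\Delta=\varepsilon=0$, the same holds with
$M=K^2R\log(2N)$.
\end{theorem}

\subsubsection*{Error-free Framework}

Let $\Gamma=\sigma=0$, and let $\A$ be the whole simplex. Write $R_{\rm opt}$ for
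the least $R$ such that $\A$ is $(R,0)$-fast, and suppose that it is finite.

\begin{corollary}\label{cor}
A greedy rule halves the root mean square distance to $W^\star$ every
$\lceil12QR_{\rm opt}\rceil$ rounds. This is $96R_{\rm opt}$ for the score
$h_if_i/4$ when $H=1$, and $O(K^2R_{\rm opt})$ for the accumulated training loss.
If the optimum is unique, then at every radius some constant weights halve that
radius in
\[
O\Big(K^3R_{\rm opt}^2\log\big(1+N/R_{\rm opt}\big)\Big)
\]
rounds in expectation.
\end{corollary}

The corollary follows from the two theorems, since $e^{-3/2}<1/4$. It shows that,
for short local training, planning ahead is worth only a constant factor. It also
shows that any advantage over \textsc{FedAvg} beyond the displayed bound is due
to a poor choice of the constant weights $p$, and not to adaptivity.

\subsubsection*{General Framework}

When $\Delta>0$, Theorem~\ref{thm:greedy} has a speed term and an error term, as
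do the bounds of \cite{cho,source}. Here the speed is that of the best rule on
the federation at hand, up to the factor $Q$. For $\varepsilon=\delta=0$, the
error term is $O(QR\Delta)$, so it is smaller on federations that admit a faster
rule. Theorem~\ref{thm:floor} below shows that a term of order $R\Delta$ is
unavoidable.

\subsection{Derived Aggregation Strategies}

Suppose first that the clients share $\eta_i=\eta$ and $h_i=h$, and use the first
score in \eqref{eq:three}. Each strategy of \cite{source} is then greedy for a
natural set $\A$. By Theorem~\ref{thm:greedy}, it competes with all rules whose
weights lie in that set.

\begin{center}
\begin{tabular}{lll}
\hline
\textbf{Set $\A$}&\textbf{Greedy rule}&\textbf{Bound on $\Lambda$}\\
\hline
whole simplex&\textsc{FedMax}&$\log(1+N/R)$\\
$\{\alpha:\alpha^i\le1/k\text{ for all }i\}$&\textsc{FedMax}$(k)$&$1+\log(N/k)$\\
$\{\alpha:\KL(\alpha\|p)\le\tau\}$&\textsc{FedSoftMax}, self-tuned&$1+\tau$\\
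\hline
\end{tabular}
\end{center}
In the last row, $\alpha_t^i\propto p_i\exp(\beta_t(F_i(w_t)-F_i^\star))$, where
$\beta_t\in[0,\infty]$ is the largest inverse temperature allowed by the
constraint.

\begin{remark}
With a fixed $\beta$, the Gibbs weights $\alpha^i\propto p_ie^{\beta y_i}$ satisfy
\[
\sum_i\alpha^iy_i\ge\frac1\beta\log\sum_ip_ie^{\beta y_i}
\ge\max_iy_i-\frac1\beta\log\frac1{\min_ip_i}.
\]
So \textsc{FedSoftMax} is $\delta$-greedy on the whole simplex, with
$\delta=h\log(1/\min_ip_i)/(4H\beta)$. The temperature enters
Theorem~\ref{thm:greedy} only through the error term. This agrees with the
saturation of the speed at low temperature reported in
\cite[Research Question 4]{source}.
\end{remark}

With computational heterogeneity, the criterion changes. For short local runs,
clients should be ranked by $h_i(F_i(w_t)-F_i^\star)$. For long runs they should
be ranked by $S_i(w_t)$, or by $\phi_i(w_t)$. With exact gradients, $S_i(w_t)$ is
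simply $\eta_i$ times the sum of the excess losses met during the local run. A
stale average of these losses appears in \cite{cho} as a cheap substitute for
$F_i(w_t)$. Theorem~\ref{thm:greedy} and Proposition~\ref{prop:long} show that
the fresh sum has a better guarantee than $F_i(w_t)$ itself. The server does not
need to know $\sigma$: dropping the term $\eta_i\sigma^2$ from $f_i$ changes each
score by at most $\Delta$, and is covered by $\delta=\Delta$.

\begin{remark}
Suppose that the mini-batch losses are nonnegative, convex, $L$-smooth and zero
on $W^\star$. Then the server may wait for the end of the round and rank clients
by $\hat S_i$, defined as $\eta_i$ times the sum of their observed mini-batch
losses. Indeed, the proof of Lemma~\ref{lem:step} gives
$\nm{\U_i(w)-z}^2\le\nm{w-z}^2-\hat S_i$ for $z\in W^\star$ and every realization.
Moreover $\E\max_{\alpha\in\A}\sum_i\alpha^i\hat S_i\ge\Phi(w)$ for the score
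$S_i$. So \eqref{eq:progress} below holds with $\Delta=\delta=0$, and so does
Theorem~\ref{thm:greedy}.
\end{remark}

\section{Optimal Aggregation in FL: The Limits}

\subsection{Extremal Federations}

All federations in this section use exact gradients. The first result shows that
Theorem~\ref{thm:fixed} is tight, up to absolute constants, in both $R$ and $N$.

\begin{theorem}[The quadratic speed-up is attained]\label{thm:tight}
For all integers $R\ge112$ and $N\ge2$, there is a federation of $N$ strongly
convex clients, with $\Gamma=0$, $E_i=1$ and $H=1$, such that:
\begin{enumerate}
\item[(i)] \textsc{FedMax} halves $D$ within $R$ rounds from every start;
\item[(ii)] for every blind rule there is a start with $D(w_0)=1$ from which
reaching $D(w_t)\le1/2$ takes at least $cR^2\log(1+N/R)$ rounds in expectation.
\end{enumerate}
For $N\ge5$ there is also a quadratic federation with these properties, with the
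bound $cR\log N$ in (ii).
\end{theorem}

For $N=\lfloor R/112\rfloor+1$, the clients of the first federation have a
condition number $\kappa$ of order $R^2$. Every blind rule then needs
$\Omega(\kappa)$ rounds, while \textsc{FedMax} needs $O(\sqrt\kappa)$ without any
momentum. By Theorem~\ref{thm:fixed}, least squares problems cannot show this
effect.

Next, the factor $H$ for the original \textsc{FedMax} is real.

\begin{proposition}\label{prop:long}
For every integer $E\ge16$, there is a federation of three quadratic clients in
$\mathbb R^2$, with $\Gamma=0$, $E_i=E$, $H=2E$ and $R_{\rm opt}=1$, on which
\textsc{FedMax} needs at least $H/64$ rounds to halve $D$ from some start.
\end{proposition}

Finally, the error term of Theorem~\ref{thm:greedy} is not a defect of the greedy
rule. Consider any deterministic \emph{server} that knows the numbers
$p_i,\eta_i,E_i,F_i^\star$, receives $\U_i(w_t)$ and $F_i(w_t)$ from all clients
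in each round, and may broadcast arbitrary points.

\begin{theorem}[The error term is necessary]\label{thm:floor}
Let $R\ge4$ and $T\ge1$ be integers, and let $\varepsilon>0$. For every
deterministic server started at $w_0=0$, there is a federation with $E_i=1$ and
$H=1$ on which the simplex is $(R,\varepsilon)$-fast, $D(w_0)\le1$ and
$R\Delta\le2$, but $D(w_t)\ge1/2$ for all $t\le T$.
\end{theorem}

Here $N$ and $d$ depend on $T$ and $\varepsilon$. Letting $T\to\infty$ and
$\varepsilon\to0$ shows that no deterministic server has a guarantee of the form
in Theorem~\ref{thm:greedy} with $R\Delta$ multiplied by an arbitrarily small
constant. In this sense, the conflict between speed and accuracy described in
\cite{source} is intrinsic.

\subsection{Discussion \& Final Remarks}

The results give a criterion for choosing aggregation weights: maximize the
weighted accumulated training loss over the weights that one is willing to use.
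Down to the error level of Theorem~\ref{thm:greedy}, no other rule is faster by
more than $O(K^2)$. For $H=1$, the largest possible gain over the best blind rule
is a factor of order $R\log(1+N/R)$.

The scope is as follows. Speed means the halving time from the worst start, and a
clairvoyant rule may do better from a particular start. The rules compared in
Theorems~\ref{thm:greedy} and~\ref{thm:fixed} form convex combinations, so server
momentum and extrapolation are excluded. Learning rates are constant in time. As
in \cite{source}, the greedy rule needs the values $F_i^\star$; errors in them
enter through $\delta$. The constant weights of Theorem~\ref{thm:fixed} are shown
to exist, and are not computed. We have not optimized the constants or run
experiments.

\subsection*{Further directions of research}

\noindent\textbf{Research Question 1} Are the powers of $K$ needed? In
particular, is some rule optimal up to an absolute constant for arbitrarily long
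local training?

\smallskip
\noindent\textbf{Research Question 2} If the losses are observed only once every
$P$ rounds, how does the halving time move from $R$ to $R^2\log(1+N/R)$?

\smallskip
\noindent\textbf{Research Question 3} The proof of Theorem~\ref{thm:greedy} uses
only Lemma~\ref{lem:step} and \eqref{eq:score}. Which non-convex models satisfy
these inequalities?

\begin{thebibliography}{99}
\small
\bibitem{bgm} C.~Badea, S.~Grivaux and V.~M\"uller. The rate of convergence in
the method of alternating projections. \emph{St.\ Petersburg Math.\ J.}, 23, 2012.
\bibitem{source} A.~Ben Mansour, G.~Carenini and A.~Duplessis. Tackling
computational heterogeneity in FL: a few theoretical insights.
arXiv:2307.06283, 2023.
\bibitem{source0} A.~Ben Mansour, G.~Carenini, A.~Duplessis and D.~Naccache.
Federated learning aggregation: new robust algorithms with guarantees.
arXiv:2205.10864, 2022.
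\bibitem{bt} J.~Bourgain and L.~Tzafriri. Invertibility of ``large'' submatrices
with applications to the geometry of Banach spaces and harmonic analysis.
\emph{Israel J.\ Math.}, 57, 1987.
\bibitem{cho} Y.~J.~Cho, J.~Wang and G.~Joshi. Client selection in federated
learning: convergence analysis and power-of-choice selection strategies.
arXiv:2010.01243, 2020.
\bibitem{goetz} J.~Goetz, K.~Malik, D.~Bui, S.~Moon, H.~Liu and A.~Kumar. Active
federated learning. arXiv:1909.12641, 2019.
\bibitem{gower} R.~Gower, D.~Molitor, J.~Moorman and D.~Needell. Adaptive
sketch-and-project methods for solving linear systems. arXiv:1909.03604, 2019.
\bibitem{haddock} J.~Haddock and A.~Ma. Greed works: an improved analysis of
sampling Kaczmarz--Motzkin. arXiv:1912.03544, 2019.
\bibitem{kuruzov} I.~Kuruzov, D.~Vishovan, K.~Novoselov, Y.~Dorn, D.~Dvinskikh
and A.~Gasnikov. Asking the crowd the right question: bias-cancelling weights for
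federated learning. arXiv:2610.04671, 2026.
\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}.
Springer, 1991.
\bibitem{luke} D.~R.~Luke, M.~Teboulle and N.~H.~Thao. Necessary conditions for
linear convergence of iterated expansive, set-valued mappings.
\emph{Math.\ Program.}, 180, 2020.
\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson and B.~Ag\"uera y
Arcas. Communication-efficient learning of deep networks from decentralized data.
\emph{AISTATS}, 2017.
\bibitem{nrt} A.~Nemirovski, C.~Roos and T.~Terlaky. On maximization of quadratic
form over intersection of ellipsoids with common center.
\emph{Math.\ Program.}, 86, 1999.
\bibitem{ny} A.~Nemirovsky and D.~Yudin. \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex
Optimization}. Kluwer, 2004.
\bibitem{novoselov} K.~Novoselov, Y.~Dorn, D.~Dvinskikh and A.~Gasnikov. The
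minimax complexity of federated optimization under interpolation: the role of
oracle models. arXiv:2610.38354, 2026.
\bibitem{nutini} J.~Nutini, B.~Sepehry, I.~Laradji, M.~Schmidt, H.~Koepke and
A.~Virani. Convergence rates for greedy Kaczmarz algorithms, and faster
randomized Kaczmarz rules using the orthogonality graph. \emph{UAI}, 2016.
\bibitem{hew} D.~Pasechnyuk-Vilensky and M.~Tak\'a\v c. Heterogeneous-horizon
exact-weight local SGD. arXiv:2604.24463, 2026.
\bibitem{maurey} G.~Pisier. Remarques sur un r\'esultat non publi\'e de
B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique,
1980--81.
\bibitem{pisier} G.~Pisier. \emph{Factorization of Linear Operators and Geometry
of Banach Spaces}. CBMS 60, AMS, 1986.
\bibitem{sen} P.~Sen. Achieving the Han--Kobayashi inner bound for the quantum
interference channel. \emph{ISIT}, 2012.
\bibitem{sz} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth
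optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem{sv} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with
exponential convergence. \emph{J.\ Fourier Anal.\ Appl.}, 15, 2009.
\bibitem{tropp} J.~A.~Tropp. Column subset selection, matrix factorization, and
eigenvalue optimization. \emph{SODA}, 2009.
\end{thebibliography}

\appendix
\section{Proofs of the Main Theorems \& their Lemmas}\label{app}

A nonnegative $L$-smooth function $f$ satisfies $\nm{\nabla f}^2\le2Lf$. Together
with the smoothness inequality and Young's inequality, this gives
\begin{equation}\label{eq:two}
f(x)\le2f(y)+L\nm{x-y}^2 .
\end{equation}

\subsection{The local runs}

We drop the client index, and write $x_0=w,x_1,\dots,x_E$ for the local run.

\begin{proof}[Proof (Lemma~\ref{lem:step})]
Assumptions 2 and 3 give $\eta^2\E\nm{g(x)}^2\le\eta f(x)$. By convexity,
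\[
\E\nm{x-\eta g(x)-z}^2\le\nm{x-z}^2-2\eta\,(f(x)-f(z))+\eta f(x)
=\nm{x-z}^2-\eta f(x)+2\eta f(z).
\]
Summing over the $E$ steps proves the lemma.
\end{proof}

\begin{proof}[Proof (Lemma~\ref{lem:run})]
Condition on the first $k$ steps, and sum the last display with $z=x_k$. This
gives
\begin{equation}\label{eq:incr}
\E\nm{x_l-x_k}^2\le2\eta\,(l-k)\,\E f(x_k)\qquad(0\le k\le l\le E).
\end{equation}

\emph{The first steps.} Let $b=\min\{E,\lfloor1/(4\eta L)\rfloor+1\}$, so that
$b\ge E/H$. For $k<b$, \eqref{eq:two} and \eqref{eq:incr} give
\[
f(w)\le2\E f(x_k)+2\eta Lk\,f(w)\le2\E f(x_k)+\tfrac12f(w).
\]
Hence $\E f(x_k)\ge f(w)/4$, and
\[
S^{(0)}:=\eta\sum_{k<b}\E f(x_k)\ge\frac{\eta b\,f(w)}4\ge\frac{hf(w)}{4H}.
\]
This proves the first claim.

\emph{The displacement.} Let $J$ be the largest integer with $2^Jb\le E$. Then
$J+1\le K$. For $1\le j\le J$, let $I_j=\{2^{j-1}b,\dots,2^jb-1\}$ and
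$S^{(j)}=\eta\sum_{k\in I_j}\E f(x_k)$. Let $k_j\in I_j$ minimize $\E f(x_k)$,
and put $k_0=0$. For $0\le j\le J$ and $k_j\le l\le\min\{E,2^{j+1}b\}$,
\eqref{eq:incr} gives
\[
\E\nm{x_l-x_{k_j}}^2\le2^{j+2}\eta b\,\E f(x_{k_j})\le16S^{(j)}.
\]
Given $l\le E$, take the largest $j\le J$ with $k_j\le l$. Then $l<2^{j+1}b$.
Write $x_l-w$ as a sum of at most $K$ increments along $k_0,\dots,k_j,l$. The
last display applies to each of them. As $\sum_jS^{(j)}\le S(w)$, the
Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:disp}
\E\nm{x_l-w}^2\le16K\,S(w)\qquad(0\le l\le E).
\end{equation}

\emph{The envelope.} We have $\phi(w)\le h\,\E f(x_k)+\frac12\E\nm{x_k-w}^2$ for
each $k$. Averaging over $k<E$ gives $\phi(w)\le S(w)+8KS(w)\le9KS(w)$.

Finally, let $y$ attain the minimum that defines $\phi(z)$. We have the identity
\[
\nm{x_E-z}^2-\nm{w-z}^2=\nm{x_E-y}^2-\nm{w-y}^2+2\ip{x_E-w}{y-z}.
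\]
By Lemma~\ref{lem:step} and \eqref{eq:disp}, its expectation is at most
\[
-S(w)+2hf(y)+2\sqrt{16KS(w)}\,\nm{y-z}
\le2hf(y)+16K\nm{y-z}^2\le32K\phi(z).\qedhere
\]
\end{proof}

\subsection{The greedy rule}

\begin{proof}[Proof (Theorem~\ref{thm:greedy})]
Fix $w$, and let $v_0=w,v_1,v_2,\dots$ be the iterates of any rule. Its weights
are chosen before the gradients of the round are drawn. So convexity of the
squared norm and \eqref{eq:score}, with $z=w$, give
$\E\nm{v_{t+1}-w}^2\le\E\nm{v_t-w}^2+Q\Phi(w)$. Therefore
\begin{equation}\label{eq:move}
\E\nm{v_R-w}^2\le QR\,\Phi(w).
\end{equation}
Apply this to the rule given by $(R,\varepsilon)$-fastness. Since
$D(w)\le D(v_R)+\nm{v_R-w}$, we obtain
$D(w)\le\frac12D(w)+\varepsilon+\sqrt{QR\Phi(w)}$. Hence
\begin{equation}\label{eq:eb}
\Phi(w)\ge\frac{D(w)^2-8\varepsilon^2}{8QR}\qquad\text{for all }w.
\end{equation}
Now run a $\delta$-greedy rule. Apply Lemma~\ref{lem:step} with $z$ the point of
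$W^\star$ nearest to $w_t$. As $S_i\ge s_i$,
\begin{equation}\label{eq:progress}
\E\big[D(w_{t+1})^2\mid\text{past}\big]\le D(w_t)^2-\Phi(w_t)+2\Delta+\delta .
\end{equation}
Insert \eqref{eq:eb}, take expectations and iterate.
\end{proof}

\subsection{The sampling lemma}

We use two classical results.

\smallskip
\noindent\emph{Symmetrization and contraction} \cite[Chapters 4 and 6]{lt}. If
$v_1,\dots,v_n$ are independent copies of a bounded random vector $v$, and
$\epsilon_k$ are independent uniform signs, then
\begin{equation}\label{eq:sym}
\E\sup_{\nm\theta\le1}\sum_k|\ip\theta{v_k}|
\le n\sup_{\nm\theta\le1}\E|\ip\theta v|+2\,\E\Big\lVert\sum_k\epsilon_kv_k\Big\rVert .
\end{equation}

\noindent\emph{Grothendieck--Pietsch factorization}
(\cite[Chapter 5]{pisier}; see also \cite{tropp}). For any vectors
$v_1,\dots,v_n\in\mathbb R^d$, put
$G=\sup_{\nm\theta\le1}\sum_k|\ip\theta{v_k}|
=\max_{\nm a_\infty\le1}\nm{\sum_ka_kv_k}$. There is a probability vector
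$(\omega_k)$ such that
\begin{equation}\label{eq:gp}
\Big\lVert\sum_ka_kv_k\Big\rVert^2\le\frac\pi2\,G^2\sum_k\omega_ka_k^2
\qquad\text{for all }a\in\mathbb R^n .
\end{equation}

\begin{proof}[Proof (Lemma~\ref{lem:sample})]
Suppose first that $\E|\ip\theta v|\ge n^{-1/2}$ for some unit vector $\theta$.
After changing the sign of $\theta$ if needed,
$\E\ip\theta v_+\ge\frac12n^{-1/2}$. Take $u=\E[v\,\mathbf 1\{\ip\theta v>0\}]$.
Then $\nm u^2\ge1/(4n)$, and Jensen's inequality gives $\psi_i(u)\le\lambda_i$ for
all $i$. This proves the lemma in this case.

Otherwise, draw independent copies $v_1,\dots,v_n$ of $v$. By \eqref{eq:sym},
$\E G\le3\sqrt n$.

\emph{Step 1: each client objects to few samples.} Let
$B_i\subseteq\{1,\dots,n\}$ be a set of least size such that
$\sum_{k\notin B_i}\psi_i(v_k)\le3n\lambda_i$. We claim that
\begin{equation}\label{eq:tail}
\Prob(|B_i|\ge3x)\le e^{-x}\qquad(x>0).
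\end{equation}
If $\lambda_i=0$, then $B_i$ is empty almost surely. Otherwise, put
$a=n\lambda_i/x$ and $Z=\sum_k\min\{\psi_i(v_k)/a,1\}$. The terms of $Z$ are
independent and lie in $[0,1]$, and $\E Z\le x$. So $\E e^Z\le e^{(e-1)x}$, and
$\Prob(Z\ge3x)\le e^{-x}$. When $Z<3x$, fewer than $3x$ indices have
$\psi_i(v_k)\ge a$, and the other values sum to less than $3xa=3n\lambda_i$. This
proves \eqref{eq:tail}.

Let $m=\lceil\log(1+36N/n)\rceil$, so that $m\le6\log(e+N/n)$. Integrating
\eqref{eq:tail} gives
\[
\E\sum_i(|B_i|-3m)_+\le3Ne^{-m}\le\frac n{12},\qquad \E e^{|B_i|/6}\le2 .
\]
By Markov's inequality, the three conditions
\begin{equation}\label{eq:good}
G\le9\sqrt n,\qquad\sum_i(|B_i|-3m)_+\le\frac n4,\qquad\sum_iq_ie^{|B_i|/6}\le8
\end{equation}
fail with probability at most $1/3$, $1/3$ and $1/4$ respectively. Fix a sample
for which all three hold.

\emph{Step 2: pruning.} Take $(\omega_k)$ from \eqref{eq:gp}. Delete the indices
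with $\omega_k>4/n$, of which there are at most $n/4$. Also delete
$(|B_i|-3m)_+$ indices of each $B_i$. The set $A$ of remaining indices has
$|A|\ge n/2$, and $y_i:=|A\cap B_i|\le3m$ for every $i$. By \eqref{eq:gp},
\begin{equation}\label{eq:orth}
\Big\lVert\sum_{k\in B}v_k\Big\rVert^2\le\frac\pi2\cdot81n\cdot\frac{4|B|}n
\le510\,|B|\qquad\text{for all }B\subseteq A .
\end{equation}

\emph{Step 3: the point $u$.} A uniformly random subset $A'\subseteq A$ has
$\E\nm{\sum_{k\in A'}v_k}^2\ge|A|/4$. So for some $A'\subseteq A$, the point
$u=\frac1n\sum_{k\in A'}v_k$ satisfies $\nm u^2\ge1/(8n)$.

For each $i$, let $u_i=\frac1n\sum_{k\in A'\setminus B_i}v_k$. This is a convex
combination of $0$ and the samples outside $B_i$, so
$\psi_i(u_i)\le3\lambda_i+\psi_i(0)\le4\lambda_i$. By \eqref{eq:two} and
\eqref{eq:orth},
\[
\psi_i(u)\le2\psi_i(u_i)+\nm{u-u_i}^2\le8\lambda_i+\frac{510\,y_i}{n^2}.
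\]
It remains to bound $\sum_i\alpha^iy_i$. It is at most $3m\le18\log(e+N/n)$. The
Gibbs variational inequality and \eqref{eq:good} also give
\[
\sum_i\alpha^iy_i\le6\Big(\KL(\alpha\|q)+\log\sum_iq_ie^{y_i/6}\Big)
\le18\,\big(1+\KL(\alpha\|q)\big).
\]
Since $510\cdot18<10^4$, the lemma follows.
\end{proof}

\subsection{Constant weights}

\begin{proof}[Proof (Theorem~\ref{thm:fixed})]
Translate so that $w^\star=0$. Put
\[
r_0=\frac r2,\qquad\psi_i(u)=\frac{\phi_i(r_0u)}{r_0^2},\qquad
\gamma=\frac1{256KR},\qquad\xi=\frac{\Delta+\varepsilon^2/R}{r_0^2}.
\]
By hypothesis, $\xi\le4/(CM)$. The $\psi_i$ are nonnegative, convex and
$1$-smooth, and $\psi_i(0)\le\xi$. Inequality \eqref{eq:eb} for the score
$\phi_i/(9K)$ gives
\begin{equation}\label{eq:growth}
\max_{\alpha\in\A}\sum_i\alpha^i\psi_i(u)\ge\gamma\nm u^2-\xi
\qquad\text{for all }u .
\end{equation}
Define
\[
\lambda=\max_{\alpha\in\A}\min_{\nm v=1}\sum_i\alpha^i\psi_i(v).
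\]
Apply the minimax theorem on $\A$ and the probability measures on the unit
sphere. It gives a random unit vector $v$ such that
$\sum_i\alpha^i\E\psi_i(v)\le\lambda$ for all $\alpha\in\A$.

\emph{Step 1: a lower bound on $\lambda$.} We show that
\begin{equation}\label{eq:lam}
8\lambda+9\xi\ge c_0K/M
\end{equation}
for an absolute constant $c_0>0$.

Suppose that $N\le R$. Then $\Lambda=\log(1+N/R)\ge(N/R)\log2$. For each $i$,
pick a point of $\A$ with the largest $i$-th coordinate, and let $\bar\alpha\in\A$
be the mean of these $N$ points. Then $\bar\alpha^i\ge\alpha^i/N$ for all
$\alpha\in\A$ and all $i$. By \eqref{eq:growth}, $\lambda\ge(\gamma-\xi)/N$. This
implies \eqref{eq:lam}.

Suppose that $N>R$. Then $\Lambda\ge\log2$. Take
$n=\lceil32\cdot10^4\Lambda/\gamma\rceil$. As $n\ge R$, we have
$\log(e+N/n)\le2\log(1+N/R)$. Lemma~\ref{lem:sample} and \eqref{eq:growth} give
\[
\frac\gamma{8n}-\xi\le8\lambda+8\xi+\frac{2\cdot10^4\Lambda}{n^2}
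\le8\lambda+8\xi+\frac\gamma{16n}.
\]
So $8\lambda+9\xi\ge\gamma/(16n)$. This is at least a constant multiple of
$\gamma^2/\Lambda=K/(256^2M)$, which proves \eqref{eq:lam}.

If $C$ is large enough, \eqref{eq:lam} and $\xi\le4/(CM)$ imply
\begin{equation}\label{eq:lam2}
\lambda\ge\frac{c_0K}{16M}\qquad\text{and}\qquad\lambda\ge36K\xi .
\end{equation}

\emph{Step 2: the hitting time.} Let $\alpha$ attain the maximum that defines
$\lambda$. The convex function $\sum_i\alpha^i\psi_i$ is at most $\xi\le\lambda$
at the origin and at least $\lambda$ on the unit sphere. So it is at least
$\lambda$ outside the unit ball. Use the constant weights $\alpha$. Whenever
$\nm{w_t}>r_0$, Lemmas~\ref{lem:step} and~\ref{lem:run} give
\[
\E\big[\nm{w_{t+1}}^2\mid\text{past}\big]
\le\nm{w_t}^2-\frac{\lambda r_0^2}{9K}+2\xi r_0^2
\le\nm{w_t}^2-\frac{\lambda r_0^2}{18K}.
\]
Sum this up to the first time at which $\nm{w_t}\le r_0$. Since
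$\nm{w_0}^2\le4r_0^2$, that time has expectation at most $72K/\lambda$. By
\eqref{eq:lam2}, this is at most $CM$ for large $C$.

\emph{The quadratic case.} Here $\xi=0$, and each $\psi_i$ is a positive
semidefinite quadratic form. Let $u$ be a centred Gaussian vector with covariance
$\E vv^\top$, so that $\E\nm u^2=1$. Then $\psi_i(u)=Y_i\,\E\psi_i(v)$, where
$Y_i$ is a convex combination of $\chi^2_1$ variables. (Take $Y_i=0$ if
$\E\psi_i(v)=0$.) By Jensen's inequality $\E e^{Y_i/4}\le\sqrt2$, and hence
$\E\max_iY_i\le4\log(2N)$. Taking expectations in \eqref{eq:growth} gives
\[
\gamma\le\lambda\,\E\max_iY_i\le4\lambda\log(2N).
\]
Step 2 now bounds the expected time by $72K/\lambda=O(K^2R\log(2N))$.
\end{proof}

\subsection{The extremal federations}

\begin{proof}[Proof (Theorem~\ref{thm:tight})]
Take $L=2$, $\eta_i=1/8$ and $E_i=1$, so that $H=1$. Let $e_1,\dots,e_d$ be the
standard basis.

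\emph{Step 1: a criterion.} Suppose that the $F_i$ are nonnegative, convex and
$2$-smooth, vanish at $0$, and satisfy
\begin{equation}\label{eq:crit}
\max_iF_i(w)\ge\frac{11.2}R\nm w^2\quad\text{for all }w,\qquad
\frac1d\sum_jF_i(e_j)\le\lambda\quad\text{for all }i .
\end{equation}
By Lemma~\ref{lem:step}, each round of \textsc{FedMax} multiplies $\nm{w_t}^2$ by
at most $1-1.4/R$. As $e^{-1.4}<1/4$, claim (i) holds.

For any weights, Lemma~\ref{lem:step} with $z=w_0$ gives
\[
\nm{w_t-w_0}^2\le\frac14\sum_{s<t}\sum_i\alpha_s^iF_i(w_0).
\]
Let the rule be blind, and draw $w_0$ uniformly from $e_1,\dots,e_d$. To reach
$\nm w\le1/2$ by round $t$, the double sum must be at least $1$. Its expectation
is at most $t\lambda$. So with probability at least $1/2$, more than
$1/(2\lambda)$ rounds are needed. Hence, from some $e_j$, the expected time is at
least $1/(4\lambda)$.

\emph{Step 2: the clients.} Put
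\[
b=\min\{N-1,\lfloor R/112\rfloor\},\qquad
m=1+\Big\lfloor\log_7\frac{N-1}b\Big\rfloor,\qquad d=bm .
\]
Split the coordinates into $b$ blocks of size $m$. For each block $J$, and each
vector $a=(a_j)_{j\in J}$ of nonnegative integers with sum $2m$, define the sum of
Huber functions
\[
\psi_{J,a}(w)=\sum_{j\in J}\ \max_{|g_j|\le a_j/d}\Big(g_jw_j-\frac{g_j^2}2\Big).
\]
Add the function $\psi_0(w)=\frac12\dist(w,\{x:\nm x_1\le1\})^2$. All these
functions are nonnegative, convex and $1$-smooth, and vanish at $0$.

Each block has $\binom{3m-1}{m-1}$ vectors $a$. This number equals $1$ for $m=1$,
and grows by a factor less than $27/4$ when $m$ increases by one. So there are at
most $1+b\,7^{m-1}\le N$ functions. Repeat one of them to obtain exactly $N$,
call them $\psi_i$, and set
\[
F_i(w)=\frac{112\,b}R\Big(\psi_i(w)+\frac{\nm w^2}{2b^2m}\Big).
\]
These losses are strongly convex and $2$-smooth.

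We have $\psi_0(e_j)=0$ and
$\frac1d\sum_j\psi_{J,a}(e_j)\le2m/d^2=2/(b^2m)$. So the second condition of
\eqref{eq:crit} holds with $\lambda=280/(Rbm)$.

\emph{Step 3: some client always has a large loss.} Fix $w$, and let
$\omega=\max_i\psi_i(w)$. For a block $J$, let $g_J$ be the Euclidean projection
of $w_J$ on the $\ell_1$ ball of radius $1/b$, and let $y_J=w_J-g_J$. The
optimality condition of the projection gives $\ip{g_J}{y_J}=\nm{y_J}_\infty/b$.
Since $\sum_{j\in J}\lceil d|g_j|\rceil\le2m$, some admissible $a$ has
$|g_j|\le a_j/d$ for all $j\in J$. Therefore
\[
\omega\ge\ip{g_J}{w_J}-\tfrac12\nm{g_J}^2
=\frac{\nm{y_J}_\infty}b+\tfrac12\nm{g_J}^2 .
\]
Joining the blocks, we get $w=y+g$ with $\nm y_\infty\le b\omega$ and
$\nm g^2\le2b\omega$.

Let $x$ be the projection of $w$ on the unit $\ell_1$ ball. Then
$\nm x\le\nm w$ and $\nm{w-x}^2=2\psi_0(w)\le2\omega$. So
\[
\nm w^2=\ip yx+\ip gx+\ip w{w-x}\le b\omega+2\sqrt{2b\omega}\,\nm w .
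\]
Solving gives $\nm w^2\le(\sqrt2+\sqrt3)^2b\omega\le10b\omega$. This is the first
condition of \eqref{eq:crit}.

\emph{Step 4: the count.} By Step 1, a blind rule needs $Rbm/1120$ rounds. If
$b=N-1$, then $bm\ge N/2\ge\frac12R\log(1+N/R)$. Otherwise $b\ge R/224$ and
$7^m>(N-1)/b\ge N/R$, so that $8^m\ge1+N/R$. In both cases
$bm\ge cR\log(1+N/R)$, which proves (ii).

\emph{The quadratic federation.} Let $d=\lfloor\log_5N\rfloor$. The unit sphere
has a $\frac12$-net of at most $5^d$ points. List them, with repetitions, as
$a_1,\dots,a_N$. Then $\max_i\ip{a_i}w\ge\nm w/2$ for all $w$. The losses
\[
F_i(w)=\frac{56}R\Big(\ip{a_i}w^2+\frac{\nm w^2}d\Big)
\]
are $2$-smooth, and satisfy \eqref{eq:crit} with $\lambda=112/(Rd)$.
\end{proof}

\begin{proof}[Proof (Proposition~\ref{prop:long})]
Take $L=1$ and $\eta_i=1/2$, so that $H=2E$. Let $F_1(w)=\nm w^2/E$. One round of
client 1 multiplies $w$ by $(1-1/E)^E<1/2$, so $R_{\rm opt}=1$.

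Take two rays from the origin at an angle $\theta\le\pi/3$, where
$\sin^2(\theta/2)=4/E$. Let $F_2$ and $F_3$ be half the squared distances to the
two lines that contain them. For $w\ne0$ in the sector between the rays,
$\max\{F_2(w),F_3(w)\}\ge2\nm w^2/E>F_1(w)$. So \textsc{FedMax} gives no weight to
client 1.

For $i=2,3$, the point $\U_i(w)$ lies on the segment from $w$ to its projection on
the corresponding ray. Hence it stays in the sector, and
\[
\ip{\U_i(w)}w\ge\cos^2\theta\,\nm w^2\ge(1-16/E)\nm w^2 .
\]
From a start in the sector, we therefore have $\nm{w_t}\ge(1-16t/E)\nm{w_0}$.
Halving takes at least $E/32=H/64$ rounds.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:floor})]
Take $L=1$, $\eta_i=1/4$, $n=2T$ and $d=4T$. On $\mathbb R^n$, define
\[
\chi(x)=\frac18\Big[(x_1-n^{-1/2})^2+\sum_{j<n}(x_{j+1}-x_j)^2\Big].
\]
This function is strictly convex and $1$-smooth. It vanishes at the unit vector
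$x^0=n^{-1/2}(1,\dots,1)$.

One client has weight $1-\xi$ and loss $\chi(V^\top w)$, where $V$ has orthonormal
columns $v_1,\dots,v_n$ to be chosen. Let $\mathcal C=-\mathcal C$ be a finite
$\frac\varepsilon2$-net of the unit ball, contained in that ball. For each
$a\in\mathcal C$, add a client with weight $\xi/|\mathcal C|$ and loss
$\frac2R\nm{w-a}^2$. All $F_i^\star$ are zero.

Up to a constant, $F(w)=(1-\xi)\chi(V^\top w)+\frac{2\xi}R\nm w^2$. Its unique
minimizer is $w^\star=Vx^\xi$, where $x^\xi$ does not depend on $V$,
$\nm{x^\xi}\le1$, and $x^\xi\to x^0$ as $\xi\to0$. Fix $\xi>0$ such that
$\nm{x^\xi-x^0}\le1/5$ and $\chi(x^\xi)\le1/R$. Then $D(0)\le1$ and
$\Delta\le\frac14\cdot\frac8R=\frac2R$.

Choose $a\in\mathcal C$ within $\varepsilon/2$ of $w^\star$. Putting all the weight
on that client for $R$ rounds multiplies $w-a$ by $(1-1/R)^R<1/2$. So the simplex
is $(R,\varepsilon)$-fast, whatever $V$ is.

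We now choose $V$ against the server. For $t<T$, once $w_t$ is broadcast, choose
$v_{t+1}$ orthogonal to $w_0,\dots,w_t$ and $v_1,\dots,v_t$. Once $w_T$ is
produced, choose the remaining columns orthogonal to $w_0,\dots,w_T$ and to the
earlier columns. The dimension $d=4T$ leaves enough room. Then $V^\top w_t$ is
supported on the first $t$ coordinates. So the loss and the gradient of the first
client at $w_t$ depend only on $v_1,\dots,v_{t+1}$, and the replies of the other
clients do not depend on $V$. The construction is therefore consistent.

For $t\le T$, we have $\nm{w_t-Vx^0}^2\ge(n-T)/n=1/2$. Hence
$D(w_t)\ge2^{-1/2}-1/5>1/2$.
\end{proof}

\end{document}
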